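\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mc}{\mathcal}

\title{Sharp thresholds for promise correlation clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kushagra, Ben-David and Ilyas modelled de-duplication as correlation clustering under the promise that the similarity graph has recall $1-\alpha$ and precision $\beta$ with respect to the optimal clustering. They found that the problem stays NP-Hard, even with $o(n)$ same-cluster queries on $n$ records. Their promise is an average over all pairs. We require it at every record, and determine the complexity of the resulting problem for all $\alpha$ and $\beta$.

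Let $\kappa=(1-\alpha)(2-1/\beta)$. If $\kappa>1/3$ or $\beta\ge 2/3$, an optimal clustering can be found in polynomial time, with no queries and no bound on the number or size of the clusters. In every other case the problem is NP-Hard. In the hard region, assuming the Exponential Time Hypothesis, the number of queries that a polynomial-time algorithm needs is $\Theta(k)$ if $\beta>1/2$, where $k$ is the number of clusters, and $\Theta(n)$ if $\beta\le 1/2$. We also determine, for all $\alpha$ and $\beta$ and without complexity assumptions, the order of the number of queries needed to recover a target clustering that satisfies the promise but need not be optimal.
\end{abstract}

\section{Introduction}
A de-duplication system usually starts from a distance between records. Pairs within some threshold are declared similar, and the resulting graph has to be turned into a partition with one cluster per entity. Correlation clustering does this by minimizing the number of pairs on which the graph and the partition disagree. It is NP-Hard \cite{bansal}. In de-duplication, however, the distance was designed to be close to the truth, and a person can be asked whether two records match. How good must the distance be for the problem to become easy? If it is not that good, how many questions make up the difference?

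Kushagra, Ben-David and Ilyas \cite{kbi} introduced promise correlation clustering (PCC) to study these questions. They call a metric $(\alpha,\beta)$-informative if it misses at most an $\alpha$ fraction of the same-cluster pairs and at least a $\beta$ fraction of its similar pairs are same-cluster pairs. For $\alpha=0$ and $\beta=1/2$ they proved NP-Hardness and, under the Exponential Time Hypothesis (ETH), a linear lower bound on the number of queries. Raising $\beta$ to any constant below $1$ does not help, because a hard instance can be surrounded by easy clusters until the averages look nearly perfect.

We therefore impose the same two conditions at each record. Every record is similar to at least a $1-\alpha$ fraction of its cluster, and at least a $\beta$ fraction of the records similar to it lie in its cluster. Under this promise both questions have exact answers, most of which depend on the single number
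\[
\kappa=(1-\alpha)\Big(2-\frac1\beta\Big).
\]
If $\kappa>1/2$, only one clustering can satisfy the promise. If $\kappa\le1/2$, exponentially many can. Our main theorem says that the optimum can still be found in polynomial time when $\kappa>1/3$ or $\beta\ge2/3$, and that the problem is NP-Hard everywhere else. In particular, \emph{correlation clustering is solvable in polynomial time if the optimal clusterings keep two thirds of every closed neighbourhood, and two thirds cannot be lowered}. The hard region contains a second threshold, at $\beta=1/2$. Above it, a constant number of queries per cluster is enough, however large the clusters are. At or below it, and for any $\alpha>0$, three clusters can already force $\Omega(n)$ queries.

The table shows the results for $\alpha=0$, the case in which hardness was proved in \cite{kbi}. The lower bounds in its third column assume ETH.
\begin{center}
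\begin{tabular}{c|c|c|c}
 & optimizing & queries to optimize & queries to recover\\
precision & without queries & in polynomial time & an arbitrary target\\ \hline
$2/3<\beta$ & polynomial & $0$ & $0$\\
$3/5<\beta\le2/3$ & polynomial & $0$ & $\Theta(k)$\\
$1/2<\beta\le3/5$ & NP-Hard & $\Theta(k)$ & $\Theta(k)$\\
$\beta\le1/2$ & NP-Hard & $\Theta(n)$ & $\Theta(n)$
\end{tabular}
\end{center}

\subsection{Related Work}
Bounds on the number of errors at each vertex have been studied under the name cluster editing \cite{ku,abukhzam,gutin}. Abu-Khzam \cite{abukhzam} gave a polynomial-time algorithm for the case where each vertex needs at most $a$ edge insertions and $b$ deletions and every cluster has more than $2(a+b)$ vertices. This lies in the range $\kappa>1/2$, where the solution is unique. Our algorithm lowers the factor $2$ to $3/2$ (Cor.~\ref{cor:edit}), and it allows the errors to grow with the size of each cluster.

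The closest precedent for our thresholds is the work of McKay and Manlove \cite{mckay} on packing disjoint cliques of a fixed size $r$ in graphs of maximum degree $\Delta$. They showed that the intersection graph of these cliques is claw-free when $\Delta+1<5r/3$, which gives a polynomial-time algorithm, and that the problem is hard otherwise. With $\beta=r/(\Delta+1)$ this is the value $3/5$ in the table. We use claw-free graphs in the same way. Our clusters are not cliques and have unbounded and unequal sizes, so even listing the possible clusters needs an argument. Our reduction must also control all optimal clusterings, including those that contain non-edges.

To list the possible clusters we follow the scheme of Balcan et al.\ \cite{balcan} for overlapping communities, which finds a rough superset and then purifies it by sampling (see also \cite{arora}). Our version is deterministic and bounds the number of possible clusters through every record. Our NP-Hardness gadget builds on the one used by van Rooij, van Kooten Niekerk and Bodlaender \cite{rooij} for partition into triangles.

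Same-cluster queries were introduced by Ashtiani, Kushagra and Ben-David \cite{ashtiani}, who recover a Euclidean clustering with a margin from $O(k^2\log k+k\log n)$ queries. Later work allows more general geometry \cite{bressan} or random side information \cite{mazumdar}. For correlation clustering, Ailon, Bhattacharya and Jaiswal \cite{ailon} obtain a $(1+\epsilon)$-approximation from $O(k^{14}\log k\log n/\epsilon^6)$ queries. Saha and Subramanian \cite{saha} find the optimum using a number of queries at most twice the optimal loss. Under our promise that loss can be of order $n^2$.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:pcc} states the main theorem and proves its lower bounds. Section~\ref{sec:cand} gives the algorithm that uses no queries, and Section~\ref{sec:query} gives the algorithms that use the oracle. Section~\ref{sec:conc} concludes. The appendices contain the deferred proofs and the published results that we use.

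\section{Preliminaries}
\label{sec:prelim}
Let $X$ be a set of $n$ records. A metric $d$ and a threshold $\lambda$ define a graph $G=(X,E)$ whose edges are the pairs at distance at most $\lambda$. We only use $G$, which can be any graph. Let $N(x)$ consist of $x$ and its neighbours, and put $\deg x=|N(x)|$. We write $e(S)$ for the number of edges inside $S$ and $e(S,T)$ for the number between disjoint sets $S$ and $T$. A clustering $C$ is a partition of $X$, and $C(x)$ is the cluster of $x$.

\begin{definition}[Correlation loss]
The loss of $C$ is $\theta$ times the number of non-edges inside clusters plus $1-\theta$ times the number of edges between clusters. The usual unweighted problem is $\theta=1/2$.
\end{definition}

The \emph{gain} of $C$ is $\sum_{S\in C}g(S)$, where $g(S)=e(S)-\theta\binom{|S|}2$. Loss and gain add up to $(1-\theta)|E|$, so minimizing the loss is the same as maximizing the gain.

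\begin{definition}[Pointwise informative metric]
The metric is pointwise $(\alpha,\beta)$-informative with respect to $C$ if every $x\in X$ satisfies
\[
|N(x)\cap C(x)|\ge(1-\alpha)|C(x)|\qquad\text{and}\qquad |N(x)\cap C(x)|\ge\beta\deg x .
\]
In this case we call $C$ \emph{consistent}.
\end{definition}

Counting $x$ as its own neighbour only makes these conditions easier to meet. So our algorithms also apply if $x$ is left out of the counts.

\begin{definition}[Same-cluster oracle \cite{ashtiani}]
A $C^*$-oracle answers a query $(x,y)$ by saying whether $C^*(x)=C^*(y)$.
\end{definition}

Unless stated otherwise, $\alpha\in[0,1)$, $\beta\in(0,1]$ and $\theta\in[1/2,1)$ are fixed rationals, and implicit constants may depend on them. We put
\[
\rho=1-\alpha,\qquad \sigma=\rho\beta,\qquad \kappa=\rho\,(2-1/\beta),\qquad \beta_\theta=\frac{1+2\theta}{1+4\theta}.
\]
Note that $\beta_{1/2}=2/3$.

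\section{Pointwise Promise Correlation Clustering}
\label{sec:pcc}

\begin{definition}[Pointwise PCC]
The input is a graph $G$ and a bound $M$. A clustering is optimal if it has minimum loss among those whose clusters have size at most $M$. It is promised that every optimal clustering is consistent. The task is to find an optimal clustering.
\end{definition}

Taking $M=n$ removes the size bound. If an oracle is available, it answers according to some optimal clustering $C^*$, and $k$ denotes the number of clusters of $C^*$.

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item If $\kappa>1/3$ or $\beta\ge\beta_\theta$, then pointwise PCC can be solved in time $O(n^6)$ without queries. Otherwise it is NP-Hard, both for $M=n$ and for every sufficiently large constant $M$.
\item In the NP-Hard case with $\beta>1/2$, it can be solved in polynomial time with $O(k)$ queries. Under ETH, $o(k)$ queries do not suffice.
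\item If $\beta\le1/2$, it can be solved in polynomial time with $O(n)$ queries. Under ETH, $o(n)$ queries do not suffice. If $\alpha>0$, this lower bound and NP-Hardness already hold for $k=3$.
\end{enumerate}
All algorithms in this statement are deterministic.
\end{theorem}

Splitting a cluster respects the size bound. Hence every cluster $S$ of an optimal clustering satisfies
\begin{equation}
\label{eq:cut}
e(Z,S\setminus Z)\ge\theta\,|Z|\,|S\setminus Z|\qquad\text{for all }Z\subseteq S.
\end{equation}
Taking $Z=\{x\}$ gives
\begin{equation}
\label{eq:half}
|N(x)\cap S|>|S|/2\qquad\text{for all }x\in S.
\end{equation}

\subsection{Pointwise PCC is NP-Hard below the threshold}
\label{sec:hard}
Suppose that $\kappa\le1/3$ and $\beta<\beta_\theta$. Let $p=1$ if $\beta\le3/5$, and let $p=(1-\beta)/(4\beta-2)$ otherwise. In the second case $1+2p=\beta/(2\beta-1)$ and $1+4p=1/(2\beta-1)$. So in both cases $p\le1$ and
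\begin{equation}
\label{eq:p}
\theta<p\le2\theta,\qquad \rho\le\frac{1+2p}3,\qquad \beta\le\frac{1+2p}{1+4p}.
\end{equation}

We reduce from positive 1-in-3-SAT (Thm.~\ref{thm:eth}). An instance has $m$ clauses, each a set of three distinct variables. It is satisfiable if some assignment makes exactly one variable of every clause true. By repeating clauses we may assume that every variable occurs at least three times. We first build a graph $H$, whose nodes will later become blocks of records.
\begin{itemize}
\item A variable with $\ell$ occurrences gets a cycle of $2\ell$ \emph{links}. Each edge of the cycle gets a \emph{tip} adjacent to its two ends. The tips are called true and false alternately around the cycle.
\item A clause gets a \emph{clause node}, adjacent to one true tip of each of its variables. Every true tip is used once.
\item Every false tip $t$ gets its own path $t,a_1,a_2,a_3$.
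\end{itemize}
The graph $H$ has maximum degree $4$ and no $4$-cycle. Its only triangles consist of a tip and two links. Each node $i$ has a size $s_i$ and a price $\pi_i$.
\begin{center}
\begin{tabular}{c|cccccc}
 & link & tip & clause & $a_1$ & $a_2$ & $a_3$\\ \hline
$s_i$ & 5 & 5 & 10 & 10 & 6 & 9\\
$\pi_i$ & 15.5 & 44 & 6 & 6 & 54 & 0\\
$s_i+\pi_i/s_i$ & 8.1 & 13.8 & 10.6 & 10.6 & 15 & 9
\end{tabular}
\end{center}
For a set $Q$ of nodes let $\pi(Q)=\sum_{i\in Q}\pi_i$ and $v(Q)=\sum_{\{i,j\}\subseteq Q}\pm s_is_j$, with the sign $+$ for adjacent nodes and $-$ otherwise. Call the following cliques of $H$ \emph{tight}: the triangles, the edges $\{\text{tip},\text{clause}\}$, $\{\text{tip},a_1\}$, $\{a_1,a_2\}$ and $\{a_2,a_3\}$, and the singletons $\{a_3\}$.

\begin{lemma}
\label{lem:sat}
The nodes of $H$ can be partitioned into tight sets if and only if the instance is satisfiable.
\end{lemma}
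\begin{proof}
Links can only be covered by triangles, so a partition uses every second triangle of each cycle. Call a variable true if these are the triangles of its false tips. A true tip is then paired with its clause node exactly when its variable is true. Each clause node is paired with exactly one tip, so the assignment is satisfying. Conversely, a satisfying assignment gives such a choice of triangles and pairs. Complete the path at a false tip $t$ by $\{a_1,a_2\},\{a_3\}$ if $t$ is in a chosen triangle, and by $\{t,a_1\},\{a_2,a_3\}$ otherwise.
\end{proof}

\begin{lemma}
\label{lem:price}
Every nonempty $Q$ satisfies $v(Q)\le\pi(Q)$, with equality exactly when $Q$ is tight.
\end{lemma}
\begin{proof}
For the tight sets, in the order listed, both sides equal $75,50,50,60,54,0$. The other cliques are singletons of positive price, pairs of links ($25<31$), and a link with a tip ($25<59.5$).

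Now let $Q$ contain non-adjacent nodes $i$ and $j$, and use induction on $|Q|$. Define $\delta_i$ by $v(Q)-v(Q\setminus\{i\})=s_i\delta_i$, and $\delta_j$ likewise. Let $c$ be the total size of the common neighbours of $i$ and $j$. Any other node of $Q\setminus\{i,j\}$ contributes at most $0$ to $\delta_i+\delta_j$. Hence $\delta_i+\delta_j\le2c-s_i-s_j$.

There is at most one common neighbour, and it is not $a_3$. So either $c\le6$, or $c=10$ and each of $i,j$ is a tip or $a_2$. In both cases the last row of the table gives $2c<(s_i+\pi_i/s_i)+(s_j+\pi_j/s_j)$. Thus one of the two nodes, say $i$, has $s_i\delta_i<\pi_i$. It follows that $v(Q)-\pi(Q)<v(Q\setminus\{i\})-\pi(Q\setminus\{i\})\le0$.
\end{proof}

To turn $H$ into a graph on records, we need bipartite graphs that have density exactly $p$ at every vertex and behave like random graphs. The next lemma is proved in Appendix~\ref{app:matrix}. Here $J$ is the all-ones matrix and $\|\cdot\|$ is the spectral norm.

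\begin{lemma}
\label{lem:matrix}
For every rational $p\in(0,1]$ and $\epsilon>0$ there are a finite set $Y$ and a symmetric $0/1$ matrix $B$ indexed by $Y$ such that all row sums equal $p|Y|$ and $\|B-pJ\|\le\epsilon|Y|$.
\end{lemma}

Take $\epsilon=(1-\theta)/9$, so that $|Y|$ is a constant. Replace node $i$ by a clique $X_i$ on a copy of $Y\times\{1,\dots,s_i\}$, called a block. If $i$ and $j$ are adjacent in $H$, join $(y,\cdot)\in X_i$ to $(y',\cdot)\in X_j$ whenever $B_{yy'}=1$. This defines $G$, which has $\Theta(m)$ records.

\begin{lemma}
\label{lem:block}
A clustering of $G$ with maximum gain does not split any block.
\end{lemma}
\begin{proof}
Let $C$ separate $r_i$ pairs of records of $X_i$. Form a random clustering $C'$ by moving each whole block $X_i$, independently, to the cluster $S\in C$ with probability $|S\cap X_i|/|X_i|$. The gain from pairs inside blocks rises by $(1-\theta)\sum_ir_i$. Between two non-adjacent blocks the expected gain does not change. Between adjacent blocks $X_i$ and $X_j$ it falls by
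\[
\sum_{S\in C}\Big(e(S\cap X_i,S\cap X_j)-p\,|S\cap X_i|\,|S\cap X_j|\Big)=\sum_{S\in C}\xi_{i,S}^{\top}A\,\xi_{j,S}.
\]
Here $A=(B-pJ)\otimes J_{s_i\times s_j}$, and $\xi_{i,S}$ is the indicator vector of $S$ on $X_i$ minus its mean. The means may be subtracted because all row and column sums of $A$ are zero. We have $\|A\|\le10\epsilon|Y|$ and
\[
\sum_S\|\xi_{i,S}\|^2=\frac{2r_i}{|X_i|}\le\frac{2r_i}{5|Y|}.
\]
Using $\|\xi\|\|\xi'\|\le(\|\xi\|^2+\|\xi'\|^2)/2$, the fall is at most $2\epsilon(r_i+r_j)$. Since $H$ has maximum degree $4$, the expected gain of $C'$ exceeds the gain of $C$ by at least $(1-\theta-8\epsilon)\sum_ir_i$. This is positive if a block is split.
\end{proof}

\begin{proof}[Proof of NP-Hardness in Thm.~\ref{thm:main}]
Consider a cluster made of the blocks in $Q$. Its pairs from different blocks have total gain
\[
|Y|^2\Big((p-\theta)\sum_{\text{adjacent}}s_is_j-\theta\sum_{\text{non-adjacent}}s_is_j\Big)\le|Y|^2(p-\theta)\,v(Q).
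\]
This uses $p-\theta\le\theta$, and equality holds if $Q$ is a clique. Since $p>\theta$, Lemmas~\ref{lem:price} and~\ref{lem:block} show that every clustering has gain at most
\[
\Gamma=(1-\theta)\sum_i\binom{|X_i|}2+|Y|^2(p-\theta)\sum_i\pi_i ,
\]
with equality exactly for partitions into tight sets. So for a satisfiable instance and $M\ge16|Y|$, the optimal clusterings are exactly these partitions.

We check that they are consistent. Let $x$ belong to a node of size $s$. Let $a$ be the total size of the other nodes of its tight set, and $b$ the total size of its neighbours outside that set. In units of $|Y|$,
\[
|N(x)\cap C(x)|=s+pa,\qquad |C(x)|=s+a,\qquad \deg x=s+pa+pb.
\]
The possible triples $(s,a,b)$ are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
link or tip & clause & $a_1$ & $a_2$ & $a_3$\\ \hline
$(5,10,10)$ & $(10,5,10)$ & $(10,5,6),\ (10,6,5)$ & $(6,10,9),\ (6,9,10)$ & $(9,6,0),\ (9,0,6)$
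\end{tabular}
\end{center}
Each satisfies $a\le2s$, $b\le2s$ and $3b\le2(s+a)$. Therefore
\begin{align*}
3(s+pa)-(1+2p)(s+a)&=(1-p)(2s-a)\ge0,\\
(1+4p)(s+pa)-(1+2p)(s+pa+pb)&=p\big[(1-p)(2s-b)+p(2s+2a-3b)\big]\ge0.
\end{align*}
By (\ref{eq:p}), the promise holds.

Given a polynomial-time algorithm for pointwise PCC, run it on $G$ up to its time bound and accept if it outputs a clustering of gain $\Gamma$. It does so on satisfiable instances. On unsatisfiable instances no such clustering exists, by Lemma~\ref{lem:sat}.
\end{proof}

For $p=1$ the optimal clusters are cliques. Adding enough isolated edges then gives hard instances that meet the averaged promise of \cite{kbi} with $\alpha=0$ and any fixed $\beta<1$. This justifies the remark in the introduction.

\subsection{Hardness in the presence of an oracle}
We use the simulation argument of \cite{ashtiani,ailon,kbi}. An algorithm that makes $q$ queries can be run on all $2^q$ sequences of answers, and the best output kept. The satisfiable instances above have $n=\Theta(m)$ and $k=\Theta(m)$. So a polynomial-time algorithm with $o(k)$ or $o(n)$ queries would decide positive 1-in-3-SAT in time $2^{o(m)}$, contradicting ETH.

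It remains to prove the claim about three clusters. The proof keeps the cluster sizes equal in order to neutralize the non-edges, an idea also used in \cite{fomin}.

\begin{lemma}
Let $\alpha>0$ and $\beta\le1/2$. Max-Cut with $m$ edges reduces in polynomial time to pointwise PCC with $M=n=O(m)$, on graphs whose optimal clusterings all have three clusters.
\end{lemma}
\begin{proof}
We first define a labelling problem. A node of type $c\in\mathbb Z_3$ may take the label $c-1$ (sign $-$) or $c+1$ (sign $+$). An edge \emph{agrees} if its ends have the same label. An edge from type $c$ to type $c+1$ agrees exactly when the signs are $(-,+)$.

Discard the isolated vertices of the Max-Cut instance and give the others type $0$. For each edge $uv$ and each of its two orientations $(u,v)$, create a path from $u$ to $v$ with types $0,1,2,0$. The original edge is removed. The inner nodes can be labelled so that two edges of the path agree if $(u,v)$ has signs $(-,+)$. Otherwise the best possible is one. So the best extension of a cut has $2m$ agreeing edges plus the size of the cut.

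Replace each node of degree $\ell$ by a clique of $\ell+2$ records with the same two allowed labels, and attach its $\ell$ edges to distinct records. Using both labels in this clique loses at least $\ell+1$ edges, so labellings with the most agreeing edges are constant on the cliques. Take three disjoint copies of this graph, with all labels shifted by $0$, $1$ and $2$. Call their $t=O(m)$ records \emph{satellites}. Add three cliques $K_0,K_1,K_2$, called \emph{cores}, each of size $R=\lceil t/\min(\alpha,1-\theta)\rceil+1$. Join a satellite to all of $K_c$ if $c$ is one of its allowed labels.

Consider an optimal clustering. If two records of a core were separated, the two moves that send one to the cluster of the other would change the gain by a total of $2(1-\theta)>0$. So each core stays together. Two cores cannot share a cluster, since $Rt<\theta R^2$ would violate (\ref{eq:cut}). A satellite that is not with an adjacent core contributes at most $(1-\theta)t$ to the gain. Next to such a core it would contribute at least $(1-\theta)R-\theta t$, which is more. So there are three clusters, and they define an allowed labelling of the satellites.

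If $t_c$ satellites have label $c$, the gain is a constant plus the number of agreeing edges minus $\theta\sum_c\binom{t_c}2$. Three shifted copies of one best labelling maximize the number of agreeing edges and also give $t_0=t_1=t_2$. Hence every optimal clustering gives a best labelling of each copy, and so a maximum cut.

Finally we check the promise. Every record is adjacent to at least a fraction $R/(R+t)\ge1-\alpha$ of its cluster. A core record has $R>t$ neighbours in its core and at most $t$ outside its cluster. A satellite has at least $R+2$ neighbours in its cluster, counting itself, and at most $R+1$ outside.
\end{proof}

With Thm.~\ref{thm:eth} and the simulation argument, this completes the lower bounds of Thm.~\ref{thm:main}.

\section{Solving Pointwise PCC without queries}
\label{sec:cand}
We list all sets that could be clusters, and then choose the best partition from the list.

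\begin{definition}[Candidate]
A nonempty set $S\subseteq X$ is a candidate if
\[
|N(x)\cap S|\ge\max(\rho|S|,\ \beta\deg x)\ \text{ for }x\in S,\qquad |N(x)\cap S|\le(1-\beta)\deg x\ \text{ for }x\notin S.
\]
\end{definition}

A clustering is consistent if and only if all its clusters are candidates. Every member $x$ of a candidate $S$ has $\rho|S|\le\deg x\le|S|/\beta$. So for $u\in S$,
\begin{equation}
\label{eq:deg}
\beta\deg u\le|S|\le\frac{\deg u}\rho,\qquad S\subseteq V_u:=\Big\{x:\ \sigma\deg u\le\deg x\le\frac{\deg u}\sigma\Big\}.
\end{equation}

\subsection{Locating a candidate}
Let $r=\lfloor1/\rho\rfloor$ and $\eta=((r+1)\rho-1)/\binom{r+1}2$, so that $0<\eta\le\rho$. Define
\[
W_u=\{x:\ |N(x)\cap N(u)\cap V_u|\ge\eta\beta\deg u\}.
\]

\begin{lemma}
\label{lem:cover}
We have $|W_u|=O(\deg u)$. For every candidate $S$ and every $u\in S$ there is a set $U$ with $u\in U\subseteq S$ and $|U|\le r$ such that $S\subseteq\bigcup_{v\in U}W_v$. In particular, $S\subseteq W_u$ if $\alpha<1/2$.
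\end{lemma}
\begin{proof}
The degrees of the records in $N(u)\cap V_u$ sum to at most $(\deg u)^2/\sigma$. Hence $|W_u|\le(\deg u)/(\eta\beta\sigma)$.

Extend $\{u\}$ to a maximal set $U\subseteq S$ in which any two records have fewer than $\eta|S|$ common neighbours in $S$. If $U$ had $r+1$ records, their neighbourhoods would cover more than $(r+1)\rho|S|-\binom{r+1}2\eta|S|=|S|$ records of $S$. So $|U|\le r$. By maximality and $\eta\le\rho$, every $x\in S$ has some $v\in U$ with $|N(x)\cap N(v)\cap S|\ge\eta|S|$. By (\ref{eq:deg}), $x\in W_v$.
\end{proof}

\subsection{Listing the candidates}
In this subsection $\beta>1/2$ and $\gamma=\beta-1/2$. Fix a record $u$, and put $D=\deg u$ and $\tau=\gamma\sigma D$. For a set $A$ and a function $f:X\to\mathbb R$, define
\[
f_A(x)=|N(x)\cap A|,\qquad \mathrm{Maj}(f)=\{x\in V_u:\ f(x)>\tfrac12\deg x\}.
\]
Let $S$ be a candidate containing $u$. For $x\in V_u$, the value $f_S(x)-\frac12\deg x$ is at least $\tau$ if $x\in S$ and at most $-\tau$ otherwise. Hence
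\begin{equation}
\label{eq:maj}
\mathrm{Maj}(f)\,\triangle\,S\subseteq\{x:\ |f(x)-f_S(x)|\ge\tau\}.
\end{equation}
In particular, one round of majority votes corrects any close approximation of $S$:
\begin{equation}
\label{eq:fix}
\mathrm{Maj}(f_A)=S\quad\text{whenever }|A\triangle S|<\tau.
\end{equation}
It follows that two different candidates containing $u$ differ in at least $\tau$ records.

\begin{lemma}
\label{lem:list}
Given $u\in W\subseteq X$, there are at most $(2+|W|/D)^{O(1)}$ candidates $S$ with $u\in S\subseteq W$. They can be listed deterministically in time $(2+|W|/D)^{O(1)}n^4$.
\end{lemma}
\begin{proof}
Let $c=4/(\gamma^3\sigma^5)$. If $D\le c$, then $|S|\le c/\rho$, and we try all subsets of $W$ of at most this size.

Otherwise, choose a prime $P$ with $|W|\le P\le2|W|$ and identify $W$ with a subset of $\mathbb Z_P$. Let $t=\lceil cP/D\rceil\le P$. For uniform $a,b\in\mathbb Z_P$, the points $y_i=a+ib$ with $1\le i\le t$ are uniform and pairwise independent. Fix a candidate $S$ with $u\in S\subseteq W$. Let $I=\{i:y_i\in S\}$ and
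\begin{equation}
\label{eq:est}
f(x)=\frac Pt\,\big|\{i\in I:\ y_i\in N(x)\}\big|.
\end{equation}
Then $f(x)$ has mean $f_S(x)$ and variance at most $(P/t)f_S(x)\le(D/c)f_S(x)$. By (\ref{eq:deg}), $\sum_xf_S(x)=\sum_{y\in S}\deg y\le D^2/\sigma^2$. Let $A=\mathrm{Maj}(f)$. Chebyshev's inequality and (\ref{eq:maj}) give
\[
\mathbf E\,|A\triangle S|\le\frac{D^3}{c\,\sigma^2\tau^2}=\frac\tau4 .
\]
Also $\mathbf E|I|=t|S|/P\le c/\rho+1$. Put $h=4(c/\rho+1)$. By Markov's inequality, at least half of the pairs $(a,b)$ give both $|A\triangle S|<\tau$ and $|I|\le h$. For these pairs $\mathrm{Maj}(f_A)=S$, by (\ref{eq:fix}).

The algorithm tries every pair $(a,b)$ and every set $I$ of at most $h$ indices with $y_i\in W$. It computes $f$ by (\ref{eq:est}), then $A=\mathrm{Maj}(f)$, and keeps $\mathrm{Maj}(f_A)$ if it is a candidate of the required kind. One pair produces at most $(t+1)^h$ sets, and each required candidate is produced by at least half of the pairs. So there are at most $2(t+1)^h$ of them. There are $O(n^2)$ pairs, and each trial takes time $O(n^2)$.
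\end{proof}

\begin{corollary}
\label{cor:list}
If $\beta>1/2$, there are $O(n^r)$ candidates, and they can be listed in time $O(n^{r+4})$.
\end{corollary}
\begin{proof}
For each $u$ and each $U$ with $u\in U\subseteq V_u$ and $|U|\le r$, apply Lemma~\ref{lem:list} to $W=\{u\}\cup\bigcup_{v\in U}W_v$. This set has size $O(\deg u)$. By Lemma~\ref{lem:cover}, every candidate is found.
\end{proof}

\subsection{Choosing a partition}
Finding the best partition from a list of sets is NP-Hard in general. Here it is easier, because two candidates that meet must overlap substantially.

\begin{lemma}
\label{lem:overlap}
Let $\beta>1/2$, and let $S$ and $T$ be candidates with $Z=S\cap T\neq\emptyset$. Then
\[
|Z|\ge\kappa|S|\qquad\text{and}\qquad e(Z,S\setminus Z)\le\frac{1-\beta}{2\beta-1}\,|Z|^2 .
\]
\end{lemma}
\begin{proof}
Let $x\in Z$. It has at most $(1-\beta)\deg x$ neighbours outside $T$. So
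\[
|Z|\ge|N(x)\cap S|-(1-\beta)\deg x\ge(2-1/\beta)\,|N(x)\cap S| .
\]
The right side is at least $\kappa|S|$, and also at least $(2\beta-1)\deg x$. By the second bound, $x$ has at most $\frac{1-\beta}{2\beta-1}|Z|$ neighbours in $S\setminus Z$. Sum over $x\in Z$.
\end{proof}

Call a family $\mc S$ of nonempty sets \emph{thick} if $|S\cap T|>|S|/3$ whenever $S,T\in\mc S$ meet. No member of a thick family can meet three pairwise disjoint members. In other words, its intersection graph has no induced $K_{1,3}$: it is claw-free.

\begin{algorithm}[h]
\caption{Best partition from a thick family}
\label{alg:main}
\KwIn{A thick family $\mc S$ of subsets of $X$ and costs $F(S)$.}
\KwOut{A cheapest partition of $X$ into members of $\mc S$, if one exists.}
Build the graph on $\mc S$ in which two sets are adjacent if they meet.\\
Give $S$ the weight $\Lambda|S|-F(S)$, where $\Lambda=1+\sum_{T\in\mc S}|F(T)|$.\\
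Find an independent set of maximum weight (Thm.~\ref{thm:claw}).\\
Output it if it covers $X$. Otherwise report that there is no partition.
\end{algorithm}

The costs of two independent sets differ by less than $\Lambda$. So Alg.~\ref{alg:main} first maximizes the number of covered records and then minimizes the cost, which proves that it is correct.

\begin{proof}[Proof of the algorithmic claim in Thm.~\ref{thm:main}(1)]
Suppose that $\kappa>1/3$. Then $\beta>3/5$ and $\rho>1/3$, so $r\le2$. By Cor.~\ref{cor:list} we can list the $O(n^2)$ candidates in time $O(n^6)$. They form a thick family by Lemma~\ref{lem:overlap}. Run Alg.~\ref{alg:main} on those of size at most $M$, with $F=-g$. This takes time $O(n^6)$, and by the promise the output is optimal.

Now suppose that $\beta\ge\beta_\theta$. Then $\beta>1/2$ and $\frac{1-\beta}{2\beta-1}\le2\theta$. By (\ref{eq:half}) we may replace $\alpha$ by $\min(\alpha,1/2)$, so again there are $O(n^2)$ candidates. Keep a candidate $S$ if $|S|\le M$ and
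\begin{equation}
\label{eq:strict}
e(Z,S\setminus Z)>\theta\,|Z|\,|S\setminus Z|
\end{equation}
for every nonempty proper subset of the form $Z=S\cap T$ with $T$ a candidate. These tests take time $O(n^6)$ in total. For such a $Z$, Lemma~\ref{lem:overlap} and (\ref{eq:strict}) give $\theta|Z||S\setminus Z|<2\theta|Z|^2$, that is, $|Z|>|S|/3$. So the kept family is thick.

Among the optimal clusterings, take one with the most clusters. Equality in (\ref{eq:cut}) for a nonempty proper $Z$ would give an optimal clustering with one more cluster. So all its clusters are kept, and Alg.~\ref{alg:main} finds an optimal clustering.
\end{proof}

The first case used nothing about the loss except that it is a sum over clusters.

\begin{theorem}
\label{thm:general}
Let $F$ assign to each set of records a rational cost or $\infty$, computable in polynomial time. Given $G$, $\alpha$ and $\beta$ with $\kappa>1/3$, one can find a consistent clustering $C$ minimizing $\sum_{S\in C}F(S)$, or report that none has finite cost, in polynomial time. The polynomial does not depend on $\alpha$ or $\beta$.
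\end{theorem}
\begin{proof}
Every candidate is also a candidate for the fixed parameters $(2/3,3/5)$. List those by Cor.~\ref{cor:list}, keep the $(\alpha,\beta)$-candidates of finite cost, and run Alg.~\ref{alg:main}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, this fails for every $(\alpha,\beta)$ with $\kappa\le1/3$ and $\beta<1$. Indeed, Section~\ref{sec:hard} uses no property of $\theta$ other than (\ref{eq:p}), which holds for $\theta=p/2$.

\begin{corollary}
\label{cor:edit}
Cluster editing with at most $a$ insertions and $b$ deletions per vertex and all clusters of size at least $s$ is solvable in polynomial time when $s>\frac32(a+b)$. Here $a,b,s$ may be part of the input.
\end{corollary}
\begin{proof}
Every feasible clustering is consistent for $\alpha=a/s$ and $\beta=(s-a)/(s-a+b)$. These give $\kappa=1-(a+b)/s>1/3$. Apply Thm.~\ref{thm:general} with $F(S)=-g(S)$ if $S$ obeys the constraints and $F(S)=\infty$ otherwise.
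\end{proof}

\section{Query complexity}
\label{sec:query}
When $\beta>1/2$ the candidates can still be listed in the hard region, and the oracle can choose among them. For this to take a constant number of queries per cluster, we need to locate a cluster from any one of its records.

\begin{lemma}
\label{lem:local}
From a record $u$ one can compute in polynomial time a set $W'_u$ of size $O(\deg u)$ with the following property. If $C^*$ is optimal and consistent, then $C^*(u)\subseteq W'_u$.
\end{lemma}
\begin{proof}
For a set $A$, let $\Phi(A)$ consist of $A$ and all $x$ with $|N(x)\cap A\cap V_u|\ge\beta(\deg u)/10$. Summing degrees over $A\cap V_u$ gives $|\Phi(A)|\le(1+10/(\beta\sigma))|A|$. Put $A_1=\Phi(N(u))$ and $W'_u=\Phi(A_1)$.

Let $S=C^*(u)$, $s=|S|$ and $Z=S\setminus A_1$. Recall that $S\subseteq V_u$ and $\beta\deg u\le s$. By (\ref{eq:half}), $|S\setminus N(u)|<s/2$. Suppose that $|Z|>2s/5$. Then fewer than $s/10$ records of $S$ lie outside $N(u)\cup Z$. Each $x\in Z$ has fewer than $s/10$ neighbours in $S\cap N(u)$, and so fewer than $s/5$ in $S\setminus Z$. Since $|S\setminus Z|>s/2$, this contradicts (\ref{eq:cut}).

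Hence $|Z|\le2s/5$. By (\ref{eq:half}), every $x\in S$ has more than $s/10$ neighbours in $S\cap A_1$. So $x\in W'_u$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Thm.~\ref{thm:main}(2) and (3)]
Repeatedly take a record $u$ whose cluster is not yet known. Querying $u$ against all of $W'_u$ finds $C^*(u)$ with $O(\deg u)=O(|C^*(u)|)$ queries. This is $O(n)$ in total.

If $\beta>1/2$, use Lemma~\ref{lem:list} instead to list the $O(1)$ candidates $S$ with $u\in S\subseteq W'_u$. While two remain, query $u$ against a record in their symmetric difference and discard the one that is wrong. The survivor is $C^*(u)$. This takes $O(k)$ queries in total.
\end{proof}

\subsection{Recovering an arbitrary target}
In de-duplication the true clustering need not minimize the correlation loss. So suppose only that the oracle's clustering $C^*$ is consistent and has at most $k$ clusters. Consider randomized algorithms that are given $G$ and $k$ and always output $C^*$. Let $Q(n,k)$ be the least worst-case expected number of queries of such an algorithm.

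\begin{theorem}
\label{thm:recover}
Let $k\ge3$, and let $n/k$ exceed a sufficiently large constant. If $\kappa>1/2$, then $Q(n,k)=0$. Otherwise $Q(n,k)$ is given by the following table.
\begin{center}
\begin{tabular}{c|cc}
 & $\alpha<1/2$ & $\alpha\ge1/2$\\ \hline
$\beta>1/2$ & $\Theta(k)$ & $\Theta(k^2)$\\
$\beta\le1/2$ & $\Theta(n)$ & $\Theta(n+k^2)$
\end{tabular}
\end{center}
The bound $O(k^2)$ is attained in expected polynomial time, and the other upper bounds in deterministic polynomial time.
\end{theorem}

Thus a number of queries independent of the number of records suffices exactly when $\beta>1/2$. The proof is in Appendix~\ref{app:recover}.

\section{Conclusion}
\label{sec:conc}
When a metric is informative at every record, its precision and recall determine whether correlation clustering can be solved in polynomial time, and how much supervision is needed when it cannot. The tractable region is strictly larger than the region in which the promise identifies the clustering.

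Three questions remain. Our classification assumes that a false merge costs at least as much as a missed duplicate, that is, $\theta\ge1/2$, and we do not know the thresholds for smaller $\theta$. For $\alpha=0$ and $\beta\le1/2$, our $\Omega(n)$ bound for optimization uses $\Theta(n)$ clusters, and fewer queries may suffice when $k$ is small. Finally, the constants in Lemma~\ref{lem:list} are very large, so a practical algorithm would need a better way to list the candidates.

\appendix

\section{Bipartite graphs of density $p$}
\label{app:matrix}
\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Write $p=a/q$ with positive integers $a$ and $q$, and let $Y=\mathbb Z_q^\ell\times\mathbb Z_q$. Set $B_{(u,i),(v,j)}=1$ if $\langle u,v\rangle+i+j$ is congruent modulo $q$ to one of $0,\dots,a-1$, and $0$ otherwise. The matrix is symmetric and has row sums $p|Y|$.

Let $\zeta$ be a primitive $q$-th root of unity. The Fourier expansion of the indicator of $\{0,\dots,a-1\}$ gives $B-pJ=\sum_{h=1}^{q-1}c_hA_h$, where $|c_h|\le1$ and $A_h$ has entries $\zeta^{h(\langle u,v\rangle+i+j)}$. The matrix $A_h$ is the tensor product of a rank-one matrix of norm $q$ and $\ell$ copies of $F_h=(\zeta^{hxy})_{x,y\in\mathbb Z_q}$. The $(x,x')$ entry of $F_hF_h^*$ is $q$ if $h(x-x')\equiv0$ and $0$ otherwise. So $\|F_h\|^2=q\gcd(h,q)\le q^2/2$. Hence $\|B-pJ\|\le q\,2^{-\ell/2}|Y|$, and it suffices to take $\ell$ large.
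\end{proof}

\section{Recovering an arbitrary target}
\label{app:recover}
This appendix proves Thm.~\ref{thm:recover}.

\subsection{Upper bounds}
\paragraph{No queries if $\kappa>1/2$.}
Let $C$ and $C'$ be consistent. By Lemma~\ref{lem:overlap}, each cluster of one meets only one cluster of the other. So $C=C'$, and Thm.~\ref{thm:general} finds this clustering.

\paragraph{$O(n)$ and $O(k)$ if $\alpha<1/2$.}
By Lemma~\ref{lem:cover}, $C^*(u)\subseteq W_u$ for every $u$. So the two algorithms of Section~\ref{sec:query} work with $W_u$ in place of $W'_u$.

\paragraph{$O(n+k^2)$ in general.}
Maintain a set of labelled records, grouped correctly by cluster. Take an unlabelled record $x$ and let $S=C^*(x)$. At most $2/\beta$ groups contain $\frac\beta2\deg x$ or more records of $N(x)$. Query $x$ against one member of each, and label $x$ if an answer is yes.

If all answers are no, query $x$ against one member of every group and against all of $N(x)$, and label all of $N(x)\cap S$. This step costs at most $k+|S|/\beta$ queries. Before it, fewer than $\frac\beta2\deg x\le\frac12|N(x)\cap S|$ records of $N(x)\cap S$ were labelled. So it labels at least $\rho|S|/2$ new records of $S$, and it occurs at most $2/\rho$ times per cluster. The total is at most $2n/\beta+(2/\rho)(k^2+n/\beta)$.

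\paragraph{$O(k^2)$ if $\beta>1/2$.}
Give each record the weight $\mu(x)=1/\deg x$. Every candidate has weight between $\beta$ and $1/\rho$. Hence $\mu(X)\le k/\rho$, and so $|V_u|=O(k\deg u)$. By Lemma~\ref{lem:list} with $W=V_u$, each record lies in $k^{O(1)}$ candidates. Summing weights shows that there are $k^{O(1)}$ candidates in all. We list them by Cor.~\ref{cor:list}.

The symmetric difference of two different candidates has weight at least $\gamma\sigma^2$. This is clear if they are disjoint. If they share a record $u$, they differ in at least $\gamma\sigma\deg u$ records by (\ref{eq:fix}), each of weight at least $\sigma/\deg u$.

Draw records $y_1,\dots,y_t$ independently with probability proportional to $\mu$, for a sufficiently large $t=O(k\log k)$. By a union bound, with probability at least $1/2$ the sample meets every candidate and every such symmetric difference. This can be checked without queries, and we redraw until it holds. Once the sample is grouped according to $C^*$, each cluster is the unique candidate that meets the sample in the corresponding group.

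To group the sample, process it in order. Query $u=y_i$ against the earlier sample points in $N(u)\cap V_u$, in order, until an answer is yes. If none is, query it against one member of each existing group. We bound the expected cost for a sample drawn without the check. Conditioning on the check at most doubles it.

Fix $y_i=u$. By (\ref{eq:deg}), $\mu(N(u)\cap C^*(u))\ge\beta\sigma$ and $\mu(N(u)\cap V_u)\le1/\sigma$. So each query of the first kind succeeds with probability at least $\beta\sigma^2$, given that the earlier ones failed. The expected number of these queries is at most $1/(\beta\sigma^2)$. Each earlier draw lies in $N(u)\cap C^*(u)$ with probability at least $\beta\sigma/\mu(X)\ge\sigma^2/k$. So queries of the second kind are needed with probability at most $(1-\sigma^2/k)^{i-1}$, and there are at most $k$ of them. Summing over $i$ gives at most $t/(\beta\sigma^2)+k^2/\sigma^2=O(k^2)$ queries.

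\subsection{Lower bounds}
If one graph has $L$ possible targets, then identifying a uniformly random one takes at least $\log_2L$ binary answers in expectation.

\paragraph{$\Omega(k)$ if $\kappa\le1/2$.}
Let $p=1$ if $\beta\le2/3$, and $p=(1-\beta)/(2\beta-1)$ otherwise. Then $0\le p\le1$, $\rho\le(1+p)/2$ and $\beta\le(1+p)/(1+2p)$. Arrange four cliques of the same constant size in a cycle, and join consecutive ones by regular bipartite graphs of density $p$. Both ways of pairing consecutive cliques are consistent. Take $\lfloor(k-1)/2\rfloor$ disjoint copies, and put the remaining records in one separate clique. This graph has at least $2^{\lfloor(k-1)/2\rfloor}$ possible targets.

\paragraph{$\Omega(n)$ if $\beta\le1/2$.}
Take a clique on $2\lfloor n/2\rfloor$ records, with one isolated record if $n$ is odd. Every split of the clique into two equal halves is consistent. This gives $2^{\Omega(n)}$ targets with at most three clusters.

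\paragraph{$\Omega(k^2)$ if $\alpha\ge1/2$.}
Take $k-1$ isolated records and one clique. The partition into components is consistent, and it stays consistent if any two of the isolated records are merged. So when the target is the partition into components, an algorithm that is always correct must query all $\binom{k-1}2$ pairs. \qed

\section{Technical theorems}

\begin{theorem}[\cite{minty,nakamura,faenza}]
\label{thm:claw}
In a graph with $\nu$ weighted vertices and no induced $K_{1,3}$, an independent set of maximum weight can be found in polynomial time. The algorithm of \cite{faenza} uses $O(\nu^3)$ operations.
\end{theorem}

ETH states that for some $\delta>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. The second part of the next theorem combines the sparsification lemma \cite{ipz} with the standard reductions from 3-SAT, which have linear size \cite{schaefer,py}.

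\begin{theorem}[\cite{schaefer,gjs,py,ipz}]
\label{thm:eth}
Positive 1-in-3-SAT with $m$ clauses and Max-Cut with $m$ edges are NP-Hard. Under ETH, neither can be solved in time $2^{o(m)}$.
\end{theorem}

\end{document}
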